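\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}

\newcommand{\X}{\mathcal{X}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cor}{\mathrm{cor}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\inner}[1]{\langle #1 \rangle}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Which Tradeoffs between Data and Training Time are Possible?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extra examples can shorten the time it takes to learn. Shalev-Shwartz, Shamir
and Tromer proposed to describe this effect by $T_{\H,\epsilon}(m)$, the time
needed to learn a class $\H$ agnostically to excess error $\epsilon$ from $m$
examples. We determine which functions of $m$ and $\epsilon$ can occur, up to
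constant factors in the error and polynomial overhead in the time. Every class
obeys two laws: under a fixed time budget, multiplying the sample size by $r$
cannot bring an optimal error of $\gamma$ below order $\gamma/r$, or below order
$\gamma^2/\sqrt r$. Apart from monotonicity and the statistical rate
$1/\sqrt m$, there are no other constraints. Every function that obeys them is
realized by a class of randomized hypotheses. The class exists unconditionally,
and it can be made explicit under a cryptographic assumption. At a fixed
accuracy, every nonincreasing sequence of running times occurs, with no slack in
$m$ or $\epsilon$.
\end{abstract}

\section{Introduction}

A learner spends two resources, data and time, and a surplus of the first can
make up for a shortage of the second. Shalev-Shwartz, Shamir and Tromer
\cite{SST} summarized this exchange in one function, $T_{\H,\epsilon}(m)$. They
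constructed an agnostic learning problem that is intractable with $O(\log n)$
examples and tractable with $O(n/\epsilon^2)$ examples. For several natural
problems they gave two points on the curve, and the shape between such points
was left unknown.

What shapes are possible? It helps to turn the function around and ask for the
smallest excess error that can be guaranteed with $m$ examples in time $t$. We
call this the \emph{profile} of the class. For a deterministic class of VC
dimension $d$ and unlimited time, it has order $\min\{1,\sqrt{d/m}\}$. A natural
guess is that a time budget only replaces $d$ by a larger number. One might at
least expect that $r$ times more data never divides the error by much more than
$\sqrt r$. In the model of \cite{SST}, where hypotheses may be randomized, both
guesses are wrong. The time-bounded error can fall at the rate $1/m$ all the way
from $\gamma$ to $\gamma^3$, although the labels are arbitrary. No class can keep
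up that rate for longer.

Our goal is a complete list of the possible profiles. After fixing the model, we
prove two inequalities that hold for every class. Each comes from a reduction
that feeds a learner more examples than we actually have. We then show that every
monotone function which satisfies them and stays above $1/\sqrt m$ is the profile
of some class. In particular, the second inequality, whose proof looks wasteful,
is tight, and nothing but monotonicity links one time budget to another. We
finish with two consequences of the construction. At a fixed accuracy, the curve
$T_{\H,\epsilon}(m)$ can follow any nonincreasing sequence. For deterministic
classes of VC dimension one, the dimension that a time-bounded learner
experiences can be any nonincreasing function of its budget.

\subsection{Related Work}

Decatur, Goldreich and Ron \cite{DGR} obtained arbitrary polynomial gaps between
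the statistical and the polynomial-time sample complexity, for a fixed
distribution. Servedio \cite{Servedio} obtained gaps for subclasses of decision
lists, and \cite{SST} turned to the agnostic setting. Daniely, Linial and
Shalev-Shwartz \cite{DLS} found a gap for a natural class, halfspaces over sparse
vectors, assuming that random 3CNF formulas are hard to refute. The closest
recent result is that of Blanc, Koch, Strassle and Tan \cite{BKST}. For every
polynomial $p$, they give a class of VC dimension one whose efficient sample
complexity is $\Theta(p(n))$, under a worst-case exponential hardness assumption
about NP. These works locate a transition from hard to easy. They do not prescribe
the whole curve, and they do not give constraints shared by all classes. On the
other hand, our explicit classes rest on a cryptographic assumption, which
\cite{BKST} avoids.

Our construction uses known ingredients. Spreading a secret over many examples
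goes back to \cite{DGR,Servedio}. Placing in each instance a string that
determines the hypothesis, but is hard to decode, appears in \cite{SST,BKST}. We
combine these with Shamir's secret sharing \cite{Shamir}. Our first reduction is
the dilution argument of \cite{EHKV}. The second applies the label noise of the
classical agnostic lower bound (see \cite{AB}) to an empirical distribution, and
then uses leave-one-out symmetry as in \cite{HLW}. It is related in spirit to the
reductions between learning and refutation \cite{Vadhan,KL}. To our knowledge,
the resulting inequality, its tightness, and the characterization are new.

\section{The Formal Model}

Instances come from a set $\X\subseteq\{0,1\}^N$ and labels from $\{\pm1\}$. The
distribution $\D$ on $\X\times\{\pm1\}$ is arbitrary. As in \cite{SST}, a
hypothesis may be randomized. We identify it with its expected prediction
$h:\X\to[-1,1]$, and call it \emph{deterministic} if its values are $\pm1$. Its
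correlation is $\cor_\D(h)=\E[y\,h(x)]$, so it errs with probability
$(1-\cor_\D(h))/2$. We measure excess error as a difference of correlations. Our
$\epsilon$ is therefore twice that of \cite{SST}.

The definition in \cite{SST} charges for prediction as well as for training, and
it minimizes over algorithms separately for each $\H$, $\epsilon$ and $m$. We
accordingly model a learner as a Boolean circuit $A$ of fan-in two with access to
fair coins. It receives a sample $S$ of $m$ examples and a test instance $x$, and
outputs a label. Its \emph{time} is its number of gates. Learners need not be
proper. Write $\cor_\D(A)=\E[y\,A(S,x)]$, where $S\sim\D^m$ and $(x,y)\sim\D$
are independent. Define
\[
E_\H(m,t)=\min_{A\text{ of time}\le t}\ \sup_{\D}\
\Big(\sup_{h\in\H}\cor_\D(h)-\cor_\D(A)\Big),
\qquad
T_{\H,\epsilon}(m)=\min\{t: E_\H(m,t)\le\epsilon\}.
\]
Each of these functions determines the other. The profile $E_\H$ is nonincreasing
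in both arguments. It is at most $1$, since the learner can toss a coin, and at
least $0$, since the labels can be coin tosses.

Throughout, $n$ is a sufficiently large power of two. We study sample sizes up to
$n$ and times up to $2^n$. The \emph{grid} consists of the pairs $(m,t)$ of powers
of two with $1\le m\le n$ and $1\le t\le 2^n$. The letters $C$ and $c$ denote
constants, which may be enlarged from one line to the next.

\subsection{A Warm-up Example}

We first describe informally the class from which all others will be built. A
hypothesis is a secret table of signs $f_1,\ldots,f_D$, where $D$ is large. On the
$i$th instance it predicts $f_i$ with a small bias $\gamma$. That instance carries
one share of the table. Any $d$ shares are useless, and any $d+1$ reveal the
table. The table can also be found by a long computation, which our learner cannot
afford.

With fewer than $d$ examples, the learner gains almost nothing on the uniform
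distribution, and its excess error is about $\gamma$. Now let $m>d$. To keep the
table hidden, the distribution has two options. It can put mass only about $d/m$
on the instances of the hypothesis, which leaves an excess error of
$\gamma d/m$. Or it can concentrate on $d$ instances, and give their labels a bias
$b$. The learner then takes a majority vote at each instance. For small $b$ this
earns a correlation of about $b^2\sqrt{m/d}$, whereas the hypothesis earns
$\gamma b$. The difference is largest when $b\approx\gamma\sqrt{d/m}$, and it then
has order $\gamma^2\sqrt{d/m}$. This suggests the curve
\begin{equation}\label{eq:G}
G_{d,\gamma}(m)=
\begin{cases}
\gamma & m\le d,\\
\max\big\{\gamma\, d/m,\ \gamma^2\sqrt{d/m}\big\} & m\ge d,
\end{cases}
\end{equation}
which is drawn below on logarithmic axes.
\begin{center}
\begin{tikzpicture}[scale=0.95]
\draw[->,thick] (0,0) -- (7.4,0) node[right] {$m$};
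\draw[->,thick] (0,0) -- (0,3.5) node[above] {excess error};
\draw[blue,very thick] (0,3) -- (2,3) -- (3.6,1.4) -- (6,0.2);
\draw[dashed,gray] (2,3) -- (2,0) node[below,black] {$d$};
\draw[dashed,gray] (3.6,1.4) -- (3.6,0) node[below,black] {$d/\gamma^2$};
\draw[dashed,gray] (3.6,1.4) -- (0,1.4) node[left,black] {$\gamma^3$};
\node[left] at (0,3) {$\gamma$};
\node[right] at (2.9,2.35) {rate $1/m$};
\node[right] at (4.8,1.05) {rate $1/\sqrt m$};
\end{tikzpicture}
\end{center}
We will see that no class can improve faster than this after reaching the point
$(d,\gamma)$, and that every profile is essentially a maximum of such curves.

\section{Formal derivation of the possible profiles}

\begin{definition}
A function $\phi$ on the grid is \emph{admissible} if it is nonincreasing in both
arguments, $m^{-1/2}\le\phi(m,t)\le1$, and for all $m\le m'$ and all $t$,
\begin{equation}\label{eq:laws}
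\phi(m',t)\ \ge\ \phi(m,t)\,\frac{m}{m'}
\qquad\text{and}\qquad
\phi(m',t)\ \ge\ \phi(m,t)^2\sqrt{\frac{m}{m'}}\,.
\end{equation}
\end{definition}
We do not resolve errors below $m^{-1/2}$. An error of that order is unavoidable
for any class containing two distinct deterministic hypotheses \cite{AB}.

To make our classes explicit, we use a quantitative form of the assumption in
\cite{SST}.

\begin{definition}
A polynomial-time computable function $P$ is \emph{exponentially one-way} if there
is $\delta>0$ such that, for all large $k$, no circuit of size $2^{\delta k}$
inverts $P$ on a uniform $k$-bit input with probability above $2^{-\delta k}$.
\end{definition}

Each of our constructions comes in two versions. In both, $N=\poly(n)$, and $t^+$
denotes the time $t$ with some overhead.
\begin{itemize}
\item The \emph{unconditional version} assumes nothing. The domain $\X$ is a subset
of $\{0,1\}^N$, the class is chosen at random, and $t^+=n^c\,t$.
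\item The \emph{explicit version} assumes a one-to-one exponentially one-way
function, for example a permutation. The domain is all of $\{0,1\}^N$, and
$t^+=(nt)^c$. The hypotheses are indexed by strings of length $\poly(n)$. They can
be evaluated in polynomial time, given the list of prescribed parameters.
\end{itemize}

\begin{theorem}\label{thm:main}
The admissible functions are the possible profiles, in the following sense.
\begin{itemize}
\item For every class $\H$ on $N$-bit instances, there is an admissible $\phi$ such
that, everywhere on the grid,
\[
E_\H(m,t+\Delta)\ \le\ \phi(m,t)\ \le\ 12\max\{E_\H(m,t),\,m^{-1/2}\}.
\]
Here $\Delta=\poly(n,N)$ does not depend on $\H$.
\item For every admissible $\phi$, there is a class $\H$, in either version, such
that everywhere on the grid,
\[
E_\H(m,t)\ \ge\ \tfrac14\,\phi(m,t)
\qquad\text{and}\qquad
E_\H(m,t^+)\ \le\ C\,\phi(m,t).
\]
With unlimited time, this class is learnable to excess error $O(m^{-1/2})$.
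\end{itemize}
\end{theorem}

\subsubsection*{Every Class Obeys the Two Laws}

\begin{lemma}\label{lem:reductions}
Let $m\le m'\le n$ and $\beta\in[n^{-2},1]$ be powers of two. For every class $\H$
and every $t$,
\begin{align}
E_\H(m,t+\Delta)&\le \frac{2m'}{m}\,E_\H(m',t)+2e^{-m/6},\label{eq:dilute}\\
E_\H(m,t+\Delta)&\le \frac{E_\H(m',t)}{\beta}+\beta\sqrt{\frac{2m'}{m}}\,,
\label{eq:noise}
\end{align}
where $\Delta=\poly(n,N)$.
\end{lemma}

\begin{proof}
Let $A$ use $m'$ examples and time $t$, and have excess error $e'=E_\H(m',t)$. Both
reductions prepare an input for $A$ in time $\Delta$ and then call it once. Fix a
distribution $\D$ and a hypothesis $h\in\H$.

For (\ref{eq:dilute}), put $p=m/(2m')$. Consider the distribution that draws from
$\D$ with probability $p$, and otherwise returns a fixed instance with a uniform
label. Under it, every predictor has $p$ times its correlation under $\D$. So $A$,
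trained on this mixture, has correlation at least $\cor_\D(h)-e'/p$ under $\D$. We
can simulate its training set unless more than $m$ draws from $\D$ are needed. By
the Chernoff bound this has probability at most $e^{-m/6}$. It costs at most twice
that much in correlation.

For (\ref{eq:noise}), take $m-1$ training examples and append the test example.
This gives i.i.d.\ pairs $(x_1,y_1),\ldots,(x_m,y_m)$, of which we see everything
but $y_m$. Condition on these pairs. Let $\D^*$ pick a uniform $I\in[m]$ and return
$x_I$ with a random label of mean $\beta y_I$. Let $g(x)$ be the expected
prediction of $A$ at $x$ when it is trained on $\D^*$. The guarantee of $A$ says
that
\[
\frac{\beta}{m}\sum_{i=1}^m y_i\,g(x_i)\ \ge\
\frac{\beta}{m}\sum_{i=1}^m y_i\,h(x_i)-e'.
\]
The function $g$ depends symmetrically on the $m$ pairs. Taking expectations over
them gives
\[
\E[y_m\,g(x_m)]\ \ge\ \cor_\D(h)-e'/\beta .
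\]
We cannot sample from $\D^*$, since we do not know $y_m$. Our learner instead
trains $A$ on the distribution $\D^\circ$ that uses a uniform label when $I=m$, and
it returns the prediction at $x_m$. A sign of mean $\pm\beta$ has relative entropy
at most $\beta^2$ from a uniform sign. Hence $m'$ draws from $\D^*$ have relative
entropy at most $m'\beta^2/m$ from $m'$ draws from $\D^\circ$. By Pinsker's
inequality, the substitution changes the expected prediction by at most
$\beta\sqrt{2m'/m}$.
\end{proof}

We now prove the first part of Theorem~\ref{thm:main}. Fix $m_0\le m$, and write
\[
\gamma=E_\H(m_0,t+\Delta),\qquad \bar e=\max\{E_\H(m,t),m^{-1/2}\}.
\]
We have $2e^{-m_0/6}\le3m_0^{-1/2}\le3(m/m_0)\bar e$, so (\ref{eq:dilute}) gives
$\gamma\le5(m/m_0)\bar e$. In (\ref{eq:noise}), take the largest power of two
$\beta\le\sqrt{\bar e}\,(m_0/m)^{1/4}$. This gives
$\gamma\le(2+\sqrt2)\sqrt{\bar e}\,(m/m_0)^{1/4}$. In the notation of
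(\ref{eq:G}), the two bounds together say that
\begin{equation}\label{eq:Gbound}
G_{m_0,\gamma}(m)\le12\,\bar e .
\end{equation}
For $m_0\ge m$, the same inequality holds by monotonicity. Define
\[
\phi(m,t)=\max\Big\{m^{-1/2},\ \max_{m_0}\,G_{m_0,\,E_\H(m_0,t+\Delta)}(m)\Big\},
\]
where $m_0$ ranges over the powers of two up to $n$. The term $m_0=m$ and
(\ref{eq:Gbound}) give the two bounds in the theorem.

It remains to check that $\phi$ is admissible. Its monotonicity and range are
clear. The inequalities (\ref{eq:laws}) hold for $m^{-1/2}$ and are preserved by
pointwise maxima, so it suffices to check them for $G=G_{d,\gamma}$. The first
holds because $mG(m)$ is nondecreasing. For the second, let $m\le m'$. Since
$G(m)\le\gamma\min\{1,\sqrt{d/m}\}$, we have
\[
\sqrt m\,G(m)^2\ \le\ \gamma^2\sqrt{\min\{m,d\}}\ \le\
\gamma^2\sqrt{\min\{m',d\}}\ \le\ \sqrt{m'}\,G(m').
\]

\subsubsection*{A Block that is Hard with Few Examples and Little Time}

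Our classes are unions of at most $n^2$ \emph{blocks}. A block has a threshold
$d\le n+1$, a bias $\gamma\in(0,1]$, and a hardness $1\le s\le2^{n+1}$. The whole
class has a \emph{default value} $o\in\{0,-1\}$.

Let $D=n^6$. A hypothesis in the block is built from a table $f\in\{\pm1\}^D$ and
shares $\sigma_1,\ldots,\sigma_D$ of it. To form the shares, encode each entry of
$f$ as $0$ or $1$ in the smallest field of characteristic two with more than $D$
elements. For each entry, choose an independent random polynomial of degree at most
$d$ with that constant term. The share $\sigma_i$ lists the values of all these
polynomials at the $i$th nonzero field element. Any $d$ shares are independent of
$f$, and any $d+1$ determine it by interpolation \cite{Shamir}.

The hypothesis has a \emph{header} $\pi$, which names its block and determines its
table and shares. For each \emph{position} $i\in[D]$, there is exactly one
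\emph{valid} instance $x_{\pi,i}$, which contains $\pi$, $i$ and $\sigma_i$. The
hypothesis is
\[
h_\pi(x)=\begin{cases}\gamma f_i & x=x_{\pi,i},\\ o&\text{otherwise.}\end{cases}
\]
The two versions differ only in their headers. All instances are padded with zeros
to a common length $N=\poly(n)$.

In the unconditional version, we draw $K=sn^{12}$ independent uniform tables, each
with its own shares. A header is the name of the block together with a serial
number in $[K]$. The domain consists of the strings $x_{\pi,i}=(\pi,i,\sigma_i)$,
all of which are valid.

In the explicit version, let $k=\lceil C\log(ns)\rceil$ for a large constant $C$. A
\emph{commitment} to a bit $b$ is $(P(u),v,b\oplus\inner{u,v})$, where
$u,v\in\{0,1\}^k$ and the inner product is modulo two. Its \emph{opening} is $u$.
Since $P$ is one-to-one, a commitment has at most one opening, and this opening
reveals $b$. A header is the name of the block together with commitments to all the
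bits of all the shares. An instance is valid if it consists of a string in this
format, a position $i$, and correct openings of the commitments for position $i$.
The block contains a hypothesis for every choice of the table, the polynomials, and
the strings $u,v$. A valid instance may carry a header that belongs to no
hypothesis, and our learners must tolerate this.

Let $\D_\pi$ be the uniform distribution on the examples $(x_{\pi,i},f_i)$. Then
$\cor_{\D_\pi}(h_\pi)=\gamma$. The next lemma is proved in
Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:block}
In the explicit version, and for a suitable outcome of the draws in the
unconditional version, every block has the following properties.
\begin{itemize}
\item[(a)] Validity can be checked in time $\poly(n)$. The table of $h_\pi$ can be
computed in time $\poly(n)$ from any $d+1$ distinct valid instances with header
$\pi$.
\item[(b)] One circuit of size $s^+$ computes the table of each hypothesis in the
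block from its header.
\item[(c)] For every learner $A$ with $m<d$ examples and time at most $s$, the block
contains a hypothesis $h_\pi$ with $\cor_{\D_\pi}(A)\le2n^{-5}$.
\end{itemize}
\end{lemma}

\subsubsection*{A Union of Blocks is No Harder than its Hardest Block}

A majority vote is unbiased when it knows nothing, and it beats a hypothesis of
small bias as soon as it knows a little. The following lemma, also proved in
Appendix~\ref{app:tech}, makes this precise. We set $\mathrm{sign}(0)=0$.

\begin{lemma}\label{lem:vote}
Let $\ell\ge1$ and $r\sim\Bin(\ell,p)$. Let $v$ be the sign of a sum of $r$
independent signs, each of mean $b$. Then $b\,\E v\ge0$, and for every
$\gamma\in(0,1]$,
\[
p\,\big(\gamma|b|-b\,\E v\big)\ \le\ 32\gamma^2\sqrt{2p/\ell}+\gamma/\ell .
\]
\end{lemma}

\begin{lemma}\label{lem:learner}
Let $\H$ be a union of blocks whose biases are powers of two in $[1/n,1]$. For all
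$m\le n$ and all $t\ge1$,
\[
E_\H(m,t^+)\ \le\ C\Big(m^{-1/2}+
\max_{(d,\gamma,s):\ s>t}\ \min\big\{\gamma,\ \gamma d/m+\gamma^2\sqrt{d/m}\big\}\Big).
\]
The maximum is over the blocks of hardness greater than $t$, and is zero if there
are none.
\end{lemma}

\begin{proof}
We may assume $m\ge3$. Split the sample into three parts of size
$\ell=\lfloor m/3\rfloor$. The first two parts define at most two \emph{candidates}
for each header $\pi$. Both take values in $[-1,1]$, and both equal $o$ outside the
valid instances with header $\pi$.
\begin{itemize}
\item The \emph{decoded} candidate is $h_\pi$. We compute it by
Lemma~\ref{lem:block}(b) if the block has hardness at most $t$. Otherwise we use
Lemma~\ref{lem:block}(a), provided that the first part contains $d+1$ distinct
valid instances with header $\pi$. If it does not, this candidate is absent. When
$\pi$ belongs to no hypothesis, we use whatever table the procedure returns.
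\item The \emph{voting} candidate $v_\pi$ assigns to each valid instance with header
$\pi$ the sign of the sum of its labels in the second part.
\end{itemize}
The constant $o$ is one more candidate. The learner predicts with a candidate of
largest empirical correlation on the third part. A header that does not occur there
gives candidates that tie with the constant. So at most $\ell$ headers need to be
examined, and the total time is $t^+$ after enlarging $c$.

We first bound the cost of the selection. Let $p_\pi$ be the probability of a valid
instance with header $\pi$, so that $\sum_\pi p_\pi\le1$. For a candidate $g$ with
this header, the empirical correlation of $g-o$ has variance at most $4p_\pi/\ell$.
The expected maximum of the absolute deviations is at most the square root of the
sum of the variances, which is at most $\sqrt{8/\ell}$. Hence selection loses at most
$2\sqrt{8/\ell}$ against the best candidate.

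Now fix $h_\pi\in\H$, in a block $(d,\gamma,s)$. If $s\le t$, then $h_\pi$ is itself
a candidate, so suppose that $s>t$. Let $p_i$ be the probability of $x_{\pi,i}$, and
let $b_i$ be the mean of its label. Let $J$ consist of the $d$ most likely
positions, and put $w=\sum_{i\notin J}p_i$. Averaging over the second part,
\[
\cor_\D(h_\pi)-\E\,\cor_\D(v_\pi)\ \le\
\sum_i p_i\big(\gamma|b_i|-b_i\,\E v_\pi(x_{\pi,i})\big).
\]
By Lemma~\ref{lem:vote}, the $i$th term is at most $\gamma p_i$, so the sum is at most
$\gamma$. Applying the second bound of that lemma on $J$, and then Cauchy--Schwarz,
shows that the sum is also at most
\begin{equation}\label{eq:short}
32\gamma^2\sqrt{2d/\ell}+\gamma d/\ell+\gamma w .
\end{equation}
We need the voting candidate only if decoding fails. This event depends on the first
part alone. Let $q$ be its probability. As long as at most $d$ positions have been
seen, the next example shows a new one with probability at least $w$. So if $w>0$
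and $B\sim\Bin(\ell,w)$, then
\[
q\ \le\ \Pr(B\le d)\ \le\ (d+1)\,\E\frac1{B+1}\ \le\ \frac{d+1}{\ell w}.
\]
The expected shortfall of the best candidate is at most $\gamma$, and also at most
$q$ times (\ref{eq:short}). Since $qw\le(d+1)/\ell$, the lemma follows.
\end{proof}

\subsubsection*{Every Admissible Function is a Profile}

Given an admissible $\phi$, take $o=0$. For each grid point $(m_0,t_0)$, include the
block with threshold $m_0+1$ and hardness $t_0$, whose bias is the largest power of
two that is at most $\phi(m_0,t_0)$.

Fix a grid point $(m,t)$. Lemma~\ref{lem:block}(c), applied to the block of this
point, gives
\[
E_\H(m,t)\ \ge\ \tfrac12\phi(m,t)-2n^{-5}\ \ge\ \tfrac14\phi(m,t),
\]
where we used $\phi\ge n^{-1/2}$. For the upper bound, we apply
Lemma~\ref{lem:learner}. Consider the block of a point $(m_0,t_0)$ with $t_0>t$. Its
bias satisfies $\gamma\le\phi(m_0,t)$. If $m_0\ge m$, then $\gamma\le\phi(m,t)$. If
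$m_0<m$, then $d\le2m_0$ and (\ref{eq:laws}) give
\[
\gamma d/m+\gamma^2\sqrt{d/m}\ \le\ (2+\sqrt2)\,\phi(m,t).
\]
As $m^{-1/2}\le\phi(m,t)$, we get $E_\H(m,t^+)\le C\phi(m,t)$. Finally, no block has
hardness above $2^n$, so the same lemma gives error $O(m^{-1/2})$ with unlimited
time. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Curves at a fixed accuracy and for deterministic classes}

Theorem~\ref{thm:main} allows a constant factor in the error, and it uses randomized
hypotheses. This section gives one result without the first restriction, and one
without the second.

\subsection{Every Nonincreasing Sequence Occurs}

\begin{theorem}\label{thm:exact}
Let $\epsilon\in[1/n,1/2]$ have a binary expansion of at most $n$ digits, and let
$2^n\ge\tau(1)\ge\cdots\ge\tau(n)\ge1$ be integers. There is a class $\H$, in either
version, such that
\[
\tau(m)\ <\ T_{\H,\epsilon}(m)\ \le\ \tau(m)^+
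\qquad\text{for every } m=1,\ldots,n .
\]
\end{theorem}

In particular, one additional example can reduce the time from $2^n$ to $\poly(n)$,
at any prescribed sample size. The gap between the hard and the easy sample sizes in
\cite{SST} can thus be narrowed to a single example. The result concerns the exact
threshold in the definition of $T$: in our proof, that example lowers the error only
slightly.

\begin{proof}
Put $\kappa=1/(32n^2)$, $\eta=1/(64n^3)$ and $\gamma=\epsilon+\eta/(4n)$. Take $o=0$,
and include the block $(m_0+1,\gamma,\tau(m_0))$ for each $m_0\in[n]$. For large $n$,
we have $\gamma-2n^{-5}>\epsilon$. So Lemma~\ref{lem:block}(c) gives the lower bound.

For the upper bound, fix $m$ and consider the following rule. If the test instance
occurs in the sample, copy the label of its first occurrence. Otherwise, if it is
valid, try to compute its table and output the appropriate entry. For this, use
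Lemma~\ref{lem:block}(b) if its block has $m_0\ge m$. If $m_0<m$, use
Lemma~\ref{lem:block}(a) on the training instances and the test instance together.
In all remaining cases, toss a coin. The learner follows this rule with probability
$\eta$, and otherwise tosses a coin. Since $\tau$ is nonincreasing, its time is at
most $\tau(m)^+$.

Fix $\D$ and $h_\pi$. Call an example \emph{clean} if it has the form
$(x_{\pi,i},f_i)$. Then $\cor_\D(h_\pi)\le\gamma\Pr(\text{clean})$. If
$\Pr(\text{clean})\le1-\kappa$, then $\cor_\D(h_\pi)\le\gamma-2\eta$, because
$\gamma\ge1/n$. The learner has correlation at least $-\eta$, so its excess error is
at most $\gamma-\eta\le\epsilon$.

Otherwise, all $m+1$ examples are clean with probability at least $1-(m+1)\kappa$.
Condition on this event. The rule now either gives the correct label or tosses a
coin. If the $m+1$ instances are distinct, it finds the table, since a block with
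$m_0<m$ needs only $m_0+2\le m+1$ shares. If they are not distinct, then by symmetry
the test instance is a repeated one with probability at least $1/(m+1)$. The
correlation of the rule is therefore at least
\[
\frac{1-(m+1)\kappa}{m+1}-(m+1)\kappa\ =\ \frac1{m+1}-(m+2)\kappa\ \ge\ \frac1{4n}.
\]
The excess error of the learner is at most $\gamma-\eta/(4n)=\epsilon$.
\end{proof}

\subsection{The Effective Dimension Can be Any Nonincreasing Function of Time}

\begin{theorem}\label{thm:boolean}
For $t=1,2,4,\ldots,2^n$, let $d(t)\le n$ be a nonincreasing sequence of positive
integer powers of two (including $1$). There is a deterministic class $\H$ of VC
dimension at most one, in either version, such that everywhere on the grid,
\[
E_\H(m,t)\ \ge\ \tfrac1{48}\min\big\{1,\sqrt{d(t)/m}\big\}
\qquad\text{and}\qquad
E_\H(m,t^+)\ \le\ C\sqrt{d(t)/m}\,.
\]
\end{theorem}

\begin{proof}
Take $o=-1$, and include the block $(d(t_0)+1,\,1,\,t_0+\Delta)$ for each $t_0$. Here
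$\Delta$ is the overhead in Lemma~\ref{lem:reductions}. There is no circularity,
because one polynomial $N$ serves for all hardness values up to $2^{n+1}$. The
hypotheses are deterministic. Distinct hypotheses take the value $+1$ on disjoint
sets, so no two points are shattered.

For the upper bound, apply Lemma~\ref{lem:learner} with $t+\Delta$ in place of $t$,
and enlarge $c$. The blocks that remain in the maximum have threshold at most
$2d(t)$.

For the lower bound, let $m_0=d(t)$. Lemma~\ref{lem:block}(c) gives
$E_\H(m_0,t+\Delta)\ge1/2$, which settles the case $m\le m_0$. For $m>m_0$, let
$\beta$ be the largest power of two that is at most $\frac16\sqrt{m_0/m}$. By
(\ref{eq:noise}),
\[
\tfrac12\ \le\ E_\H(m,t)/\beta+\sqrt2/6 ,
\]
and hence $E_\H(m,t)\ge\beta/4\ge\frac1{48}\sqrt{m_0/m}$.
\end{proof}

The last step used nothing about the construction. For any class, natural or not,
hardness at constant accuracy with $m_0$ examples implies that accuracy $\epsilon$
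requires $\Omega(m_0/\epsilon^2)$ examples, under the same time budget less a
polynomial overhead.

\section{Discussion}

We have characterized the function proposed in \cite{SST}, for polynomial sample
sizes and up to exponential running times. Along the time axis, only monotonicity is
required. Along the data axis, there are two further laws, and both are tight. An
argument that predicts more about the shape of a curve, such as its convexity or
the number of its drops, must use some special feature of the class.

The results have limitations. Our classes are synthetic, so they do not determine the
curve of any natural problem, such as 3-term DNF. In the unconditional version, the
hardness comes from the inability of a small circuit to store the class. It is the
explicit version that speaks about computation in the usual sense. We do not know
whether that version can be based on a worst-case assumption, as in \cite{BKST}.

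The main remaining question is which admissible functions are profiles of
deterministic classes. Theorem~\ref{thm:boolean} realizes those of the form
$\min\{1,\sqrt{d(t)/m}\}$. We expect additional laws in this case, since boosting and
sample compression can trade time for accuracy. We do not know whether the
time-bounded agnostic error of a deterministic class can fall at the rate $1/m$ over
a long range.

\appendix

\section{Technical Results}\label{app:tech}

\subsection{Proof of Lemma~\ref{lem:block}}

Part (a) follows by checking the openings, if there are any, and interpolating. For
part (b), the unconditional version stores all $K=sn^{12}$ tables in the circuit. The
explicit version opens every commitment by exhaustive search, in time
$2^k\poly(n)=(ns)^{O(1)}$, and then interpolates.

For part (c), we start with an observation. Draw a uniform table $f$ and its shares.
Draw independent uniform positions $i_1,\ldots,i_m$ for training and $i_0$ for
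testing. Suppose that a predictor sees only these positions, their shares, the labels
$f_{i_1},\ldots,f_{i_m}$, and independent randomness. It sees at most $m+1\le d$
shares. So unless $i_0$ is a training position, its view is independent of $f_{i_0}$.
Its expected correlation with $f_{i_0}$ is therefore at most $m/D\le n^{-5}$.

\paragraph{The unconditional version.}
Fix $m<d$ and a circuit $A$ of size at most $s$. The $K$ numbers $\cor_{\D_\pi}(A)$,
one for each header of the block, are independent and lie in $[-1,1]$. By the
observation, each has mean at most $n^{-5}$. By Hoeffding's inequality, their average
exceeds $2n^{-5}$ with probability at most
\[
\exp(-Kn^{-10}/2)=\exp(-sn^2/2).
\]
Such a circuit has $\poly(n)$ data inputs and uses $O(s)$ coins. There are only
$\exp(O(s\log(ns)))=\exp(O(sn))$ choices for it and for $m$. For large $n$, a union
bound gives an outcome for which every such average is at most $2n^{-5}$. For each
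circuit, some header then does no better than the average. The draws for different
blocks can be fixed separately.

\paragraph{The explicit version.}
We use the following form of the Goldreich--Levin theorem \cite{GL}. If a circuit of
size $s'$ predicts $\inner{u,v}$ from $(P(u),v)$ with probability $1/2+\alpha$, then a
circuit of size $s'\poly(k/\alpha)$ inverts $P$ with probability at least
$1/\poly(k/\alpha)$. Take the constant in $k=\lceil C\log(ns)\rceil$ large enough in
terms of $\delta$. Then no circuit of size $s+O(1)$ distinguishes a random commitment
to $0$ from a random commitment to $1$ with advantage $n^{-19}$.

Draw a hypothesis of the block at random, and run $A$ on $\D_\pi$. One at a time,
replace each commitment that is not opened in the $m+1$ instances by a commitment to
$0$. There are at most $n^{13}$ commitments in a header. Each replacement changes the
expected correlation by at most $2n^{-19}$. Otherwise, fixing all the other random
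choices would give a distinguisher of size $s+O(1)$. After all the replacements, the
observation applies. Hence
\[
\E_\pi\,\cor_{\D_\pi}(A)\ \le\ n^{-5}+2n^{-6}\ \le\ 2n^{-5},
\]
and some header attains this bound. \qed

\subsection{Proof of Lemma~\ref{lem:vote}}

By symmetry, assume that $b\ge0$. We may also assume that $p>0$. For a fixed $r\ge1$,
let $\psi_r(b)$ be the mean of the sign of the sum. If $r=2j+1$, then $\psi_r(0)=0$
and
\[
\psi_r'(b)=r\binom{2j}{j}4^{-j}(1-b^2)^j\ \ge\ 0 .
\]
We have $\binom{2j}{j}4^{-j}\ge1/\sqrt{2r}$, and $(1-b^2)^j\ge1/2$ for
$b\le1/\sqrt r$. So $\psi_r(b)\ge\frac13\min\{1,b\sqrt r\}$. If $r$ is even, deleting
a random vote preserves a strict majority and breaks a tie fairly, so
$\psi_r=\psi_{r-1}$. In all cases,
\[
\psi_r(b)\ \ge\ \tfrac15\min\{1,b\sqrt r\}.
\]
This proves that $b\,\E v\ge0$.

Next, we claim that $b(\gamma-\psi_r(b))\le32\gamma^2/\sqrt r$. If $\gamma\le1/5$, the
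left side is positive only when $b\sqrt r<5\gamma$, and then it is at most
$5\gamma^2/\sqrt r$. If $\gamma>1/5$, Hoeffding's inequality gives
\[
b\,(1-\psi_r(b))\ \le\ 2b\,e^{-rb^2/2}\ \le\ \frac{2e^{-1/2}}{\sqrt r}\ \le\
\frac{32\gamma^2}{\sqrt r}.
\]

Finally, let $r\sim\Bin(\ell,p)$. Then $\E[1/(r+1)]\le1/(\ell p)$. It follows that
$\Pr(r=0)\le1/(\ell p)$ and, by Jensen's inequality, that
$\E[r^{-1/2};\,r\ge1]\le\sqrt{2/(\ell p)}$. Therefore
\[
\gamma b-b\,\E v\ \le\ 32\gamma^2\sqrt{\frac{2}{\ell p}}+\frac{\gamma}{\ell p}\,,
\]
and multiplying by $p$ finishes the proof. \qed

\end{document}
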